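# Data-Independent Linear Convergence of Parallel Subspace Correction Methods for the $s$-Laplace Equation with $s>d$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study overlapping Schwarz methods with exact local problems for the $s$-Laplacian on bounded domains of $\mathbb R^d$, $d\ge2$. For the undiscretized equation with zero load and a given relative overlap, the one-level method has a linear rate independent of the boundary data, the initial guess, and the shape of the domain if and only if $s=2$ or $s>d$. For $d<s\le4$, such a rate also holds for all loads of one sign, and for linear finite elements on shape-regular meshes. For $d=2$, $s>2$, and zero load, the standard coarse space makes the rate scalable. With finite elements, this last bound holds until the discretization error is reached.

## 1 Introduction

Overlapping Schwarz methods are the basic examples of subspace correction methods. For the Poisson equation they converge linearly, and the contraction factor is bounded in terms of the geometry of the decomposition alone [9, 16]. The number of iterations can therefore be predicted without any knowledge of the solution.

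The theory has been extended to convex optimization in [1, 10, 15], and most recently by Park and Xu [11], whose aim is a convex theory that agrees with the linear one. The model problem in these works is
$$-\operatorname{div}(|\nabla u|^{s-2}\nabla u)=f\ \text{ in }\Omega\subset\mathbb R^d,\qquad u=b\ \text{ on }\partial\Omega. \tag{1}$$
For $s\ne2$, they obtain only sublinear rates. Lee and Park [7] proved asymptotic linear convergence when the gradient of the discrete solution does not vanish, but their rate depends on that solution.

In this paper we ask when the conclusion of the linear theory, a linear rate that is independent of the data, holds for (1). For exact local problems and $d\ge2$, we prove the following.

- Let $f=0$, and leave (1) undiscretized. For a given relative overlap, the one-level method converges at a rate that is uniform over all domains, boundary data, and initial guesses **if and only if $s=2$ or $s>d$**. The rate is then linear (Corollary 1).
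- For $d<s\le4$, the uniform linear rate holds for every load of one sign. It also holds for linear finite elements on every shape-regular mesh (Theorem 2). The sign condition cannot be removed (Theorem 3).
- For $d=2$, $s>2$, and $f=0$, the two-level method has a data-independent linear rate whose only geometric parameter is the ratio of the coarse mesh size to the overlap. With finite elements, this holds until the discretization error is reached (Theorem 4).

The obstacle is the weight $|\nabla u|^{s-2}$ in the Hessian of the energy. Its contrast is unbounded as the data vary, and for a load of one sign it may vanish on open sets. Our main tool is a Friedrichs inequality with this weight whose constant does not depend on $u$. No nondegeneracy of the solution is assumed.

Section 2 describes the method and reduces its analysis to a weighted stable decomposition. Section 3 proves the weighted inequalities, Section 4 the convergence theorem, and Section 5 the lower bounds. Section 6 relates the results to earlier work. Section 7 treats the two-level method, and Section 8 lists what remains open.

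## 2 Parallel subspace correction methods

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded open set of diameter $D$. Let $1<s<\infty$, $\frac1s+\frac1{s^*}=1$, $f\in W^{-1,s^*}(\Omega)$, and $b\in W^{1,s}(\Omega)$. We write $\|\cdot\|_r$ for the $L^r$-norm. We consider
$$\min_{u\in b+V}\left\{F(u):=\frac1s\int_\Omega|\nabla u|^s\,dx-\langle f,u-b\rangle\right\} \tag{2}$$
in two settings.

- In the *continuous setting*, $V=W_0^{1,s}(\Omega)$.
- In the *discrete setting*, $\Omega$ is polyhedral and carries a conforming shape-regular simplicial mesh $\mathcal T_h$, which need not be quasi-uniform. The function $b$ is continuous and piecewise linear, and $V=S_h(\Omega)$ is the linear finite element space with zero boundary values. The nodal interpolation operator is denoted by $I_h$.

The solution of (2) is denoted by $u^*$. We say that $f$ *has one sign* if $f$ or $-f$ is nonnegative on nonnegative functions. In the discrete setting, the discretization error is
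$$\varepsilon_h=F(u^*)-\min_{b+W_0^{1,s}(\Omega)}F.$$

Let $\Omega_1,\dots,\Omega_N$ be open subsets of $\Omega$. In the continuous setting, we put $V_j=W_0^{1,s}(\Omega_j)$. In the discrete setting, each $\Omega_j$ is the interior of a union of elements, and $V_j=S_h(\Omega_j)$. We allow one further closed subspace $V_0\subset V$. The choice $V_0=\{0\}$ gives the one-level method.

**Assumption 1 (Subdomains).** The following hold.

(a) (Coloring) The subdomains can be colored with $N_c$ colors so that subdomains of the same color are disjoint.

(b) (Overlap) For some $\delta\in(0,D]$, there are $\delta^{-1}$-Lipschitz functions $\theta_j\colon\overline\Omega\to[0,1]$ with $\sum_{j=1}^N\theta_j=1$ and $\theta_j=0$ on $\Omega\setminus\Omega_j$.

We set $\tau_0=1/N_c$ if $V_0=\{0\}$, and $\tau_0=1/(N_c+1)$ otherwise.

---

**Algorithm 1** Parallel subspace correction method for (2)

Choose $\tau\in(0,\tau_0]$ and $u^{(0)}\in b+V$. For $n=0,1,2,\dots$, compute
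$$w_j^{(n+1)}=\operatorname*{arg\,min}_{w_j\in V_j}F(u^{(n)}+w_j)\quad(0\le j\le N),\qquad u^{(n+1)}=u^{(n)}+\tau\sum_{j=0}^Nw_j^{(n+1)}.$$

---

We write $\zeta_n=F(u^{(n)})-F(u^*)$. The positive constants $c$ and $C$, and those hidden in $\lesssim$ and $\approx$, depend only on $s$, $d$, $N_c$, and, in the discrete setting, the shape regularity of the mesh.

Energy increments on subdomains of one color are additive. Convexity therefore gives
$$\zeta_{n+1}-\zeta_n\le\tau\sum_{j=0}^N\min_{w_j\in V_j}\left\{F(u^{(n)}+w_j)-F(u^{(n)})\right\}\le0. \tag{3}$$
We also use the standard quasi-norm equivalence, which follows from a pointwise inequality for the integrands (see [2] and [7, Lemma 3.3]):
$$d_F(v;u):=F(u+v)-F(u)-\langle F'(u),v\rangle\approx\int_\Omega(|\nabla u|+|\nabla v|)^{s-2}|\nabla v|^2\,dx. \tag{4}$$

The next lemma shows that, for $s\ge2$, global linear convergence needs stability for only one weight, which does not change with the iterate.

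**Lemma 1 (Contraction)** *Let $s\ge2$, and suppose that Assumption 1(a) holds. Let $\bar u$ be either $u^*$ or the minimizer of $F$ over $b+W_0^{1,s}(\Omega)$, and put $\psi=|\nabla\bar u|^{(s-2)/2}$. Suppose that, for some $\kappa\ge1$, every $v\in V$ has a decomposition $v=\sum_{j=0}^Nv_j$, $v_j\in V_j$, such that $G=\sum_j|\nabla v_j|$ satisfies*
$$\|\psi G\|_2\le\kappa\|\psi\nabla v\|_2,\qquad\|G\|_s\le\kappa\|\nabla v\|_s. \tag{5}$$
*Then $\zeta_{n+1}\le(1-c\tau\kappa^{-2})\zeta_n$ whenever $\zeta_n\ge F(u^*)-F(\bar u)$.*

*Proof.* Put $u=u^{(n)}$ and $v=u^*-u$. By (4) and the optimality of $\bar u$,
$$\|\psi\nabla z\|_2^2+\|\nabla z\|_s^s\lesssim\zeta_n$$
for $z=u-\bar u$ and $z=u^*-\bar u$, and hence also for $z=v$. Decompose $v$ as in (5), and let $0<t\le1/\kappa$. Using (4), the bound $|\nabla u|\le|\nabla\bar u|+|\nabla(u-\bar u)|$, and Hölder's inequality, we get
$$\sum_jd_F(tv_j;u)\lesssim t^2\|\psi G\|_2^2+t^2\|\nabla(u-\bar u)\|_s^{s-2}\|G\|_s^2+t^s\|G\|_s^s\lesssim t^2\kappa^2\zeta_n.$$
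By convexity, $\langle F'(u),v\rangle\le-\zeta_n$. Taking $w_j=tv_j$ in (3) yields
$$\zeta_{n+1}\le\big(1-\tau(t-Ct^2\kappa^2)\big)\zeta_n,$$
where we may assume $C\ge1$. Choose $t=1/(2C\kappa^2)$. □

## 3 Weighted Friedrichs inequalities

In this section, $\psi=|\nabla u^*|^{(s-2)/2}$. Our goal is the inequality
$$\|\psi v\|_2\lesssim D\,\|\psi\nabla v\|_2,\qquad v\in V. \tag{6}$$
Since $\psi^2\in L^{s/(s-2)}(\Omega)$ for $s>2$, both sides are continuous on $W_0^{1,s}(\Omega)$. In the continuous setting it thus suffices to consider $v\in C_c^\infty(\Omega)$.

We first treat loads of one sign. The idea is to encode $\psi v$ as a power of the length of a vector field parallel to $\nabla u^*$. The right-hand side of (6) controls the curl of this field. Because of the sign of $f$, it also gives a one-sided bound for the divergence of the associated flux.

**Theorem 1** *Let $d<s\le4$, and suppose that $f$ has one sign. Then (6) holds in both the continuous and the discrete setting.*

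*Proof.* By scaling we assume $D=1$. Put $\sigma=|\nabla u^*|^{s-2}\nabla u^*$. After changing the sign of $u^*$ if necessary, we have
$$\int_\Omega\sigma\cdot\nabla\phi\,dx\le0\qquad\text{for all }\phi\in V\text{ with }\phi\le0. \tag{7}$$
In the continuous setting, we replace $v\in C_c^\infty(\Omega)$ by $|v|$. In the discrete setting, we replace $v$ by $I_h|v|$, which satisfies $I_h|v|\ge|v|$ and $|\nabla I_h|v||\lesssim|\nabla v|$ pointwise. Thus we may assume that $v$ is nonnegative and Lipschitz.

*Step 1: The vector field.* Let $k=2/(s-2)$. Note that $k\ge1$, since $s\le4$. Define
$$Z=v^k\nabla u^*,\qquad\eta=v^{k(s-1)},\qquad\rho=v^{k-1}|\nabla u^*||\nabla v|,$$
all extended by zero to $\mathbb R^d$. Put $M=\|Z\|_s<\infty$ and $E=\|\psi\nabla v\|_2$. Direct computation gives
$$|Z|^{\frac{s-2}2}=\psi v,\qquad\eta\sigma=|Z|^{s-2}Z,$$
$$\rho=|Z|^{\frac{4-s}2}\psi|\nabla v|,\qquad|\sigma||\nabla\eta|=k(s-1)|Z|^{\frac s2}\psi|\nabla v|.$$
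Define $r$ by $\frac1r=\frac1s+\frac1d$. Since $s>d\ge2$, we have $1<r<s/2$. Hölder's inequality gives
$$\|\rho\|_r\lesssim\|\rho\|_{s/2}\le M^{\frac{4-s}2}E,\qquad\int_\Omega|\sigma||\nabla\eta|\,dx\lesssim M^{\frac s2}E,\qquad\|\eta\sigma\|_{s^*}=M^{s-1}. \tag{8}$$
It also gives $\|\psi v\|_2\lesssim M^{(s-2)/2}$. Hence it suffices to prove
$$M^s\lesssim M^{\frac{s+2}2}E. \tag{9}$$

*Step 2: Helmholtz decomposition.* The function $v^k$ is Lipschitz and vanishes on $\partial\Omega$. Therefore, in the sense of distributions on $\mathbb R^d$,
$$\partial_iZ_l-\partial_lZ_i=\partial_i(v^k)\,\partial_lu^*-\partial_l(v^k)\,\partial_iu^*.$$
The right-hand side is bounded in modulus by $2k\rho$. With $\Delta^{-1}$ denoting the Newtonian potential, write
$$Z=\nabla\alpha+R,\qquad\alpha=\Delta^{-1}\operatorname{div}Z,\qquad R_l=\sum_i\partial_i\Delta^{-1}(\partial_iZ_l-\partial_lZ_i).$$
The operators $\partial_i\partial_l\Delta^{-1}$ are bounded on $L^s$, and $\partial_i\Delta^{-1}$ is bounded from $L^r$ to $L^s$ [14]. Thus
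$$\|\nabla\alpha\|_s\lesssim M,\qquad\|R\|_s\lesssim\|\rho\|_r. \tag{10}$$
Since $s>d$, Morrey's inequality bounds the oscillation of $\alpha$ on $\overline\Omega$ by $CM$. We subtract a constant from $\alpha$ so that
$$-CM\le\alpha\le0\quad\text{on }\overline\Omega. \tag{11}$$

*Step 3: The continuous setting.* We have
$$M^s=\int_\Omega\eta\sigma\cdot Z\,dx=\int_\Omega\sigma\cdot\nabla(\eta\alpha)\,dx-\int_\Omega\alpha\,\sigma\cdot\nabla\eta\,dx+\int_\Omega\eta\sigma\cdot R\,dx.$$
The first term on the right is nonpositive by (7). By (8), (10), and (11), the other two are bounded by $CM^{1+s/2}E$ and $CM^{s-1}M^{(4-s)/2}E$. This proves (9).

*Step 4: The discrete setting.* Let $\phi=I_h(\eta\alpha)$. Then $\phi\in V$, $\phi\le0$, and
$$M^s=\int_\Omega\sigma\cdot\nabla\phi\,dx+\int_\Omega\sigma\cdot(\eta\nabla I_h\alpha-\nabla\phi)\,dx+\int_\Omega\eta\sigma\cdot(Z-\nabla I_h\alpha)\,dx. \tag{12}$$
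The first term is again nonpositive. For an element $T$ and a fixed point $x\in T$, (11) gives
$$|\nabla\phi-\eta(x)\nabla I_h\alpha|=\big|\nabla I_h\big((\eta-\eta(x))\alpha\big)\big|\lesssim M\|\nabla\eta\|_{L^\infty(T)}\lesssim\frac M{|T|}\int_T|\nabla\eta|.$$
The last inequality holds because $v$ is affine and nonnegative on $T$. Since $\sigma$ is constant on $T$, (8) bounds the second term of (12) by $CM^{1+s/2}E$.

For the third term, let $Z_T$ be the mean of $Z$ on $T$. The operator $I_h$ reproduces affine functions, and it is stable in the $W^{1,s}(T)$-seminorm because $s>d$. Therefore
$$\|\nabla I_h\alpha-Z_T\|_{L^s(T)}\lesssim\|\nabla\alpha-Z_T\|_{L^s(T)}\le\|R\|_{L^s(T)}+\|Z-Z_T\|_{L^s(T)}.$$
Since $\nabla u^*$ is constant on $T$, we have $|\nabla Z|=k\rho$ there. The Sobolev–Poincaré inequality, which is scale invariant for the pair $(r,s)$, gives $\|Z-Z_T\|_{L^s(T)}\lesssim\|\rho\|_{L^r(T)}$. Summing the $s$-th powers and using $s>r$ and (10), we obtain
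$$\|Z-\nabla I_h\alpha\|_s\lesssim\|\rho\|_r.$$
Together with (8), this proves (9). □

For zero load, the restriction $s\le4$ can be removed in the continuous setting, and a stronger inequality holds. In substance, it is one of the Caccioppoli-type estimates of [5, 12]. We include a short proof, because we need it with an arbitrary function in place of the cutoff.

**Lemma 2 (Hardy inequality)** *Let $s>d$ and $f=0$, in the continuous setting. Then $\psi\in C(\Omega)\cap H^1_{\rm loc}(\Omega)$, and*
$$\|v\nabla\psi\|_2\le\frac{(s-1)(s-2)(d-1)}{s-d}\,\|\psi\nabla v\|_2,\qquad v\in C_c^\infty(\Omega). \tag{13}$$
*In particular, (6) holds.*

*Proof.* The function $u^*$ is of class $C^1$ in $\Omega$ [8]. By elliptic regularity, it is smooth on the open set where $g=|\nabla u^*|$ is positive. On this set, define
$$\nu=\frac{\nabla u^*}g,\qquad P=I-\nu\otimes\nu,\qquad m=\operatorname{div}\nu,\qquad X=(\nu\cdot\nabla)\nu,\qquad Y=X-m\nu.$$
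The Jacobian matrix of $\nu$ is $g^{-1}P\nabla^2u^*$, so $X=P\nabla\log g$. The equation $\operatorname{div}(g^{s-1}\nu)=0$ gives $\nu\cdot\nabla\log g=-m/(s-1)$. Hence
$$Y\cdot\nabla\log g=|X|^2+\frac{m^2}{s-1},\qquad|\nabla\log g|^2\le|X|^2+m^2=|Y|^2.$$
The symmetric matrix $K=g^{-1}P(\nabla^2u^*)P$ has trace $m$ and rank at most $d-1$. It follows that
$$\operatorname{div}Y=\sum_{i,l}\partial_i\nu_l\,\partial_l\nu_i-m^2=\operatorname{tr}K^2-m^2\ge-\frac{d-2}{d-1}m^2.$$

Let $\chi$ be smooth and nondecreasing, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $\epsilon>0$, put $\Psi(t)=t^{s-2}\chi(t/\epsilon)$, so that $t\Psi'(t)\ge(s-2)\Psi(t)$. The field $\Psi(g)Y$, extended by zero, is smooth in $\Omega$. It satisfies
$$\operatorname{div}(\Psi(g)Y)\ge\Psi(g)\left[(s-2)|X|^2+\left(\frac{s-2}{s-1}-\frac{d-2}{d-1}\right)m^2\right]\ge c_0\Psi(g)|Y|^2,$$
where $c_0=\frac{s-d}{(s-1)(d-1)}>0$. Multiplying by $v^2$, integrating by parts, and using the Cauchy–Schwarz inequality, we get
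$$\int_\Omega\Psi(g)|Y|^2v^2\,dx\le\frac4{c_0^2}\int_\Omega\psi^2|\nabla v|^2\,dx.$$
Let $\epsilon\to0$ and use $|\nabla\psi|\le\frac{s-2}2\psi|Y|$. This gives (13) with the left-hand side restricted to $\{g>0\}$.

Consequently, the functions $(\psi-\epsilon)_+$ converge in $H^1_{\rm loc}(\Omega)$. Thus $\psi\in H^1_{\rm loc}(\Omega)$ and $\nabla\psi=0$ a.e. on $\{g=0\}$, which proves (13). Finally, (6) follows from (13) and the ordinary Friedrichs inequality for $\psi v\in H_0^1(\Omega)$. □

## 4 Convergence theorem

The inequalities of Section 3 make the decomposition used in the linear theory stable in the sense of (5).

**Theorem 2** *Suppose that Assumption 1 holds. For every boundary datum $b$ and every initial guess, Algorithm 1 satisfies*
$$\zeta_{n+1}\le\left(1-c\tau\frac{\delta^2}{D^2}\right)\zeta_n \tag{14}$$
*in each of the following cases:*

*(a) $d<s\le4$ and $f$ has one sign, in either setting, for all $n\ge0$;*

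*(b) $s>d$ and $f=0$, in the continuous setting, for all $n\ge0$;*

*(c) $s>d$ and $f=0$, in the discrete setting, for all $n$ with $\zeta_n\ge\varepsilon_h$.*

*The constant $c$ depends only on $s$, $d$, $N_c$, and, in the discrete setting, the shape regularity of the mesh.*

*Proof.* Given $v\in V$, set $v_0=0$. For $j\ge1$, set $v_j=\theta_jv$ in the continuous setting and $v_j=I_h(\theta_jv)$ in the discrete setting. Then $v_j\in V_j$, $\sum_jv_j=v$, and
$$\sum_{j=1}^N|\nabla v_j|\lesssim|\nabla v|+\delta^{-1}|v|\quad\text{a.e. in }\Omega. \tag{15}$$
To verify (15) at a point $x$ in the discrete setting, write $I_h(\theta_jv)=I_h(\theta_j(v-v(x)))+v(x)I_h\theta_j$ on the element containing $x$.

In case (a), take $\bar u=u^*$ and use Theorem 1. In cases (b) and (c), take for $\bar u$ the solution of the continuous problem and use Lemma 2. In all cases, (15), (6), and the Friedrichs inequality in $W_0^{1,s}(\Omega)$ give (5) with $\kappa=CD/\delta$. Lemma 1 completes the proof. □

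For $s=2$ we have $\psi=1$, and the same argument gives the classical estimate (14) for every $f$.

*Remark 1* Let $N=2$ and $V_0=\{0\}$. The proof bounds the sum of the two local energy decreases in (3) from below. In the Schwarz alternating method, one of these decreases vanishes after the first half-step. Hence, in the cases of Theorem 2, every later half-step satisfies (14) with $\tau=1$.

## 5 Lower bounds

We now show that neither the condition $s>d$ nor the sign condition can be dropped. In this section we work in the continuous setting, with $\Omega$ contained in the unit ball $B$ and
$$\Omega_1=\Omega\cap\{x_1<\tfrac14\},\qquad\Omega_2=\Omega\cap\{x_1>-\tfrac14\},\qquad V_0=\{0\}. \tag{16}$$
All domains below satisfy Assumption 1 with $N_c=2$, $\delta=\frac12$, and $D=2$.

**Theorem 3** *Let $s\ne2$, $\tau\in(0,\frac12]$, $n_0\ge1$, and $\gamma\in(0,1)$. Each of the following classes contains a problem for which Algorithm 1 with (16) satisfies $\zeta_{n_0}>\gamma\zeta_0$ for some initial guess:*

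*(a) problems with $\Omega=B$, $b=0$, and $f\in C_c^\infty(B)$;*

*(b) provided that $s\le d$, problems with $f=0$ in which $\Omega$ is $B$ with finitely many disjoint closed balls removed.*

Combining Theorem 3(b) with Theorem 2(b) and the linear case gives the following characterization.

**Corollary 1** *Let $d\ge2$ and $1<s<\infty$. Consider the one-level method in the continuous setting with $f=0$, under Assumption 1. The following are equivalent.*

*(i) There is a sequence $r_n\to0$, depending only on $s$, $d$, $N_c$, $\tau$, and $D/\delta$, such that $\zeta_n\le r_n\zeta_0$ for all domains, decompositions, boundary data, and initial guesses.*

*(ii) Either $s=2$ or $s>d$.*

*When these hold, $r_n$ can be taken to be geometric.*

The proof of Theorem 3 needs two lemmas. Put
$$\varphi(a,t)=(a+t)^{s-2}t^2,\qquad Q(v)=\int_\Omega\varphi(|\nabla u^*|,|\nabla v|)\,dx,\qquad p=\max\{s,2\}.$$
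The function $\varphi$ increases in $t$ and satisfies $\varphi(a,\lambda t)\le\lambda^p\varphi(a,t)$ for $\lambda\ge1$. In particular, $Q(v+z)\lesssim Q(v)+Q(z)$.

**Lemma 3 (Necessity of a stable decomposition)** *Suppose that, for a given problem, $\zeta_{n_0}\le\gamma\zeta_0$ for all initial guesses. Then every $v\in V$ can be written as $v=v_1+v_2$, $v_j\in V_j$, with*
$$Q(v_1)\le C_*Q(v), \tag{17}$$
*where $C_*$ depends only on $s$, $d$, $n_0$, and $\gamma$.*

*Proof.* The functional $\Phi(z)=F(u^*+z)-F(u^*)$ is convex and coercive, and $\Phi\approx Q$ by (4). Start the algorithm at $u^{(0)}=u^*-v$. The hypothesis and (3) give $\zeta_n\lesssim\gamma^{\lfloor n/n_0\rfloor}Q(v)$. Both $u^{(n)}$ and $u^{(n)}+w_j^{(n+1)}$ have energy error at most $\zeta_n$, so $Q(w_j^{(n+1)})\lesssim\zeta_n$.

Choose $\beta\in(0,1)$ with $\beta^{(p-1)n_0}>\gamma$, and put $\lambda_n=(1-\beta)\beta^n$. By convexity, for every $L$,
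$$\Phi\Big(\tau\sum_{n<L}w_j^{(n+1)}\Big)\le\sum_{n<L}\lambda_n\Phi\big(\tau w_j^{(n+1)}/\lambda_n\big)\le C\sum_{n\ge0}\lambda_n^{1-p}\zeta_n\le C'Q(v),$$
where $C'$ depends only on $s$, $d$, $n_0$, and $\gamma$. Along a subsequence, these partial sums converge weakly to some $v_j\in V_j$ with $\Phi(v_j)\le C'Q(v)$. The minimizing sequence $u^{(n)}$ converges weakly to $u^*$, so $v_1+v_2=v$. □

Next we define a radial model solution. Let
$$S_1=\{0.3<|x|<0.4\},\qquad S_2=\{0.7<|x|<0.8\},$$
and put $S=S_1$ if $s>2$ and $S=S_2$ if $s<2$. Take a smooth radial function $\lambda$ with values in $[0,1]$ that equals $1$ on $S$ and is supported within distance $0.05$ of $S$. Let $U$ be the radial $C^1$ function that vanishes on $\partial B$ and satisfies
$$A(\nabla U)=\lambda(x)\frac x{|x|},\qquad\text{where }A(\xi)=|\xi|^{s-2}\xi.$$
Then $f_0=-\operatorname{div}A(\nabla U)$ belongs to $C_c^\infty(B)$. Moreover, $|\nabla U|=1$ on $S$, and $\nabla U=0$ on the other shell.

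For $s\le d$, the load $f_0$ can be imitated by boundary values on holes of small total capacity. The construction adapts that of Cioranescu and Murat [3].

**Lemma 4 (Replacing a load by holes)** *Let $s\le d$ and $\mu\in(0,1)$. There are domains $\Omega^k$ as in Theorem 3(b), functions $u_k\in W^{1,s}(B)$ that are $s$-harmonic in $\Omega^k$, Lipschitz functions $\chi_k\colon B\to[0,1]$ that vanish on the holes, and bounded functions $a_k$ such that*
$$\|\nabla\chi_k\|_s^s\lesssim\mu,\qquad|a_k|\lesssim\mu^{-\frac1{s-1}},\qquad\|\nabla u_k-\nabla U+a_k\nabla\chi_k\|_{L^s(B)}\to0.$$
*The sets $\{\chi_k\ne1\}$ have measure $o(1)$ and lie within distance $o(1)$ of $\operatorname{supp}f_0$.*

*Proof.* Take a grid of small side $\epsilon$. Let $C_i$ be the cubes that meet $\operatorname{supp}f_0$, and let $x_i$ be their centers. Fix $\vartheta\in(0,\frac12)$.

Since $s\le d$, the $s$-capacity of a ball of radius $r_0$ relative to the concentric ball of radius $\vartheta\epsilon$ takes every positive value as $r_0$ ranges over $(0,\vartheta\epsilon)$. Choose $r_0$ so that this capacity is $\mu\epsilon^d$, and let $\Omega=B\setminus\bigcup_i\overline B_{r_0}(x_i)$. Let $\chi$ be $0$ on the holes, $1$ outside $O=\bigcup_iB_{\vartheta\epsilon}(x_i)$, and radial and $s$-harmonic in each annulus between them. Then $\|\nabla\chi\|_s^s\lesssim\mu$.

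For $z\in W_0^{1,s}(\Omega)$, extended by zero, let $z_i$ be its mean over $\partial B_{\vartheta\epsilon}(x_i)$. Integration by parts gives
$$\int_{C_i}A(\nabla\chi)\cdot\nabla z\,dx=\mu\epsilon^dz_i.$$
Let $a$ be the function that vanishes outside the cubes, is constant on each $C_i$, and satisfies $\mu\epsilon^d|a|^{s-2}a=\int_{C_i}f_0\,dx$ there. Then $|a|\lesssim\mu^{-1/(s-1)}$. By the scaled trace and Poincaré inequalities on the cubes,
$$\left|\int_B\big(A(\nabla U)-A(a\nabla\chi)\big)\cdot\nabla z\,dx\right|=\left|\sum_i\int_{C_i}f_0\,(z-z_i)\,dx\right|\le C_\vartheta\,\epsilon\|\nabla z\|_s. \tag{18}$$

Put $b=U+a(1-\chi)$, so that $\nabla b=\nabla U-a\nabla\chi$. The field
$$A(\nabla b)-A(\nabla U)+A(a\nabla\chi)$$
vanishes outside $O$. We have $\|\nabla U\|_{L^s(O)}\lesssim\vartheta^{d/s}$, while $\|a\nabla\chi\|_s$ is bounded for fixed $\mu$. The map $A\colon L^s\to L^{s^*}$ is uniformly continuous on bounded sets. Hence this field tends to zero in $L^{s^*}$ as $\vartheta\to0$, uniformly in $\epsilon$.

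Choose $\vartheta_k\to0$, and then $\epsilon_k\to0$ with $C_{\vartheta_k}\epsilon_k\to0$. Let $u_k$ be the $s$-harmonic function in $\Omega^k$ with boundary datum $b_k$, extended by $b_k$ to the holes. Then $\|\nabla u_k\|_s\le\|\nabla b_k\|_s$, and these norms are bounded. Taking $z=b_k-u_k$ in (18), we obtain
$$\int_B\big(A(\nabla b_k)-A(\nabla u_k)\big)\cdot\nabla(b_k-u_k)\,dx\to0.$$
The integrand is comparable to $\varphi(|\nabla u_k|,|\nabla(b_k-u_k)|)$. This implies $\|\nabla(b_k-u_k)\|_s\to0$, directly if $s\ge2$ and by Hölder's inequality if $s<2$. □

*Proof of Theorem 3.* Suppose that (b) is false. Then (17) holds, with one constant $C_*$, for all the problems of Lemma 4. We write $Q_k$ for the functional $Q$ associated with $u_k$, and extend functions of $W_0^{1,s}(\Omega^k)$ by zero.

Fix a smooth function $\phi$ with values in $[0,1]$ that equals $1$ for $|x|\le0.7$ and $0$ for $|x|\ge0.8$. For $t,\mu\in(0,1)$, apply (17) to $v=t\phi\chi_k$. By (16), $v_1=0$ on $\{x_1\ge\frac14\}$ and $v_1=v$ on $\{x_1\le-\frac14\}$. The shell $S_1$ is connected and meets both half-spaces in sets of positive measure. For large $k$, the Poincaré inequality on $S_1$ therefore gives
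$$t\lesssim\int_{S_1}|\nabla v_1|\,dx. \tag{19}$$
We also have $|\nabla v|\le t|\nabla\phi|+t|\nabla\chi_k|$, and $\nabla u_k\to\nabla U$ in measure.

*The case $s>2$.* Lemma 4 gives $\|\nabla u_k\|_{L^s(S_2)}\to0$ and $\limsup_k\|\nabla u_k\|_s\lesssim\mu^{-1/(s(s-1))}$. By Hölder's inequality,
$$\limsup_kQ_k(v)\lesssim t^s+t^2\limsup_k\|\nabla u_k\|_s^{s-2}\|\nabla\chi_k\|_s^2\lesssim t^s+t^2\mu^{\frac1{s-1}}.$$
The subset of $S_1$ on which $|\nabla u_k|<\frac12$ has measure $o(1)$. Splitting the integral in (19) accordingly, we get
$$t\lesssim Q_k(v_1)^{1/2}+o(1)\,Q_k(v_1)^{1/s}.$$
Letting $k\to\infty$ and using (17), we find $1\lesssim C_*(t^{s-2}+\mu^{1/(s-1)})$. This is false for small $t$ and $\mu$.

*The case $s<2$.* Now $\varphi(a,t)\le t^s$, and $|\nabla u_k|\to1$ in measure on $S_2$. Dominated convergence gives
$$\limsup_kQ_k(v)\lesssim t^2+t^s\mu.$$
On the other hand, $t^s\lesssim\varphi(a,t)+a^s$ for all $a,t\ge0$, and $\|\nabla u_k\|_{L^s(S_1)}\to0$. Thus (19) gives $t^s\lesssim Q_k(v_1)+o(1)$. By (17), $1\lesssim C_*(t^{2-s}+\mu)$, which is again false for small $t$ and $\mu$.

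This proves (b). For (a), repeat the argument with $\Omega^k=B$, $f=f_0$, $u_k=U$, and $\chi_k=1$. The terms containing $\mu$ are then absent, and Lemma 4 is not needed. □

## 6 Comparison to existing works

For $s>2$, the general theories [10, 11] give the energy error bound $O(n^{-s/(s-2)})$, which improves on [1, 15]. They allow arbitrary loads, and their constants depend on the initial sublevel set of $F$. Theorem 2(a) applies to the planar finite element problem of [11, Section 5] when $2<s\le4$ and $f$ has one sign. For a fixed decomposition, it replaces the algebraic rate by a contraction that is independent of $h$, $f$, and the initial guess. Theorem 3(a) shows that, for the one-level method in the continuous setting, no such conclusion is possible for arbitrary loads.

The closest result is [7, Theorem 2.4], and the use of quasi-norm stable decompositions in Lemma 1 comes from that paper. The estimate there holds for every $s>1$, but it is asymptotic and requires $\nabla u^*\ne0$ on every element. Its rate contains a weighted Poincaré–Friedrichs constant that depends on the discrete solution. Under its hypotheses, Theorem 1 bounds the corresponding constant independently of the solution and of the mesh size. It allows flat regions, point loads, and graded meshes, and it uses no discrete maximum principle.

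Poincaré inequalities with the weight $|\nabla u|^{s-2}$ were proved by Damascelli and Sciunzi [4] for positive and regular right-hand sides, with constants that depend on the solution. The use of a Hodge decomposition to build test functions for the $s$-Laplacian goes back to Iwaniec and Sbordone [6]. The estimates of [5, 12] were developed to prove Sobolev regularity of powers of the gradient. In the range of powers obtained in [12], the one that matches the Hessian weight is admissible exactly when $s>d$. Theorem 3(b) shows that this threshold is a property of the Schwarz method itself.

## 7 An application

The factor in (14) deteriorates as the subdomains shrink, as it does for linear problems. We now show that, in the plane and for zero load, the standard coarse space removes this effect uniformly in the boundary data.

Throughout this section, $d=2$, $s>2$, and $f=0$. The domain $\Omega$ is a polygon with a quasi-uniform triangulation $\mathcal T_H$ of maximal element diameter $H$, and $V_0=S_H(\Omega)$. In the discrete setting, $\mathcal T_h$ refines $\mathcal T_H$. Constants may also depend on the shape regularity and quasi-uniformity of $\mathcal T_H$.

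Let $\bar u$ be the solution of the continuous problem, and let $\psi=|\nabla\bar u|^{(s-2)/2}$. For $v\in C_c^\infty(\Omega)$ and an open set $O$, we write
$$E(O)^2=\int_{O\cap\Omega}\big(\psi^2|\nabla v|^2+v^2|\nabla\psi|^2\big)\,dx.$$

We recall that, on a closed disc contained in $\Omega$, the function $\psi$ attains its maximum on the boundary. Indeed, a positive interior maximum of $|\nabla\bar u|$ is also a maximum of some directional derivative of $\bar u$. Where $\nabla\bar u\neq0$, this derivative solves a linear elliptic equation without zeroth-order term. By the strong maximum principle, the set where it attains its maximum is open and closed in the disc, so it is constant.

**Lemma 5 (Local weighted approximation)** *If $\overline B_{2H}(z)\subset\Omega$ and $v\in C_c^\infty(\Omega)$, then*
$$\inf_{a\in\mathbb R}\|\psi(v-a)\|_{L^2(B_H(z))}\lesssim H\,E(B_{2H}(z)).$$

*Proof.* By scaling, assume $H=1$ and $z=0$. Put $E=E(B_2)$ and $y=\psi v$, and let $m$ be the mean of $y$ on $B_2$. Then $\|y-m\|_{H^1(B_2)}\lesssim E$.

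Let $K$ be a large constant. If $|m|\le KE$, we take $a=0$. Otherwise, we divide $v$ by $m$ and assume $m=1$ and $E<1/K$. By Fubini's theorem, there is a circle $\Gamma=\partial B_r$, $1<r<2$, such that $y,\psi\in H^1(\Gamma)$ and
$$\int_\Gamma\big(|y-1|^2+|\nabla y|^2+v^2|\nabla\psi|^2\big)\lesssim E^2.$$
The one-dimensional Sobolev inequality gives $|y-1|\lesssim E$ on $\Gamma$. We fix $K$ so that $|y-1|\le\frac12$ there. Then $\psi>0$ and $|\nabla\log\psi|\le2|v||\nabla\psi|$ on $\Gamma$. Hence the oscillation of $\log\psi$ on $\Gamma$ is at most $CE$.

Let $a=1/\max_\Gamma\psi$ and $\phi=a\psi$. Then $0\le1-\phi\lesssim E$ on $\Gamma$, and $0\le\phi\le1$ in $B_r$ by the maximum principle. The function $y(1-\phi)$ is bounded by $CE$ on $\Gamma$. Its gradient
$$(1-\phi)\nabla y-\phi\,v\nabla\psi$$
has $L^2(B_r)$-norm at most $CE$. The Friedrichs inequality with boundary term gives $\|y(1-\phi)\|_{L^2(B_r)}\lesssim E$. The claim now follows from
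$$\psi(v-a)=y(1-\phi)+\phi(y-1).\qquad\square$$

**Theorem 4** *Let $d=2$, $s>2$, $f=0$, and $V_0=S_H(\Omega)$ as above, and suppose that Assumption 1 holds. For every boundary datum and every initial guess, Algorithm 1 satisfies*
$$\zeta_{n+1}\le\left(1-\frac{c\tau}{(1+H/\delta)^2}\right)\zeta_n.$$
*This holds for all $n\ge0$ in the continuous setting, and for all $n$ with $\zeta_n\ge\varepsilon_h$ in the discrete setting.*

*Proof.* We use a quasi-interpolant built from weighted averages, as in the linear theory for high-contrast coefficients [13]. It enters only the analysis.

For each vertex $z$ of $\mathcal T_H$, let $\phi_z$ be the hat function and $\omega_z$ its support. Given $v\in W_0^{1,s}(\Omega)\subset C(\overline\Omega)$, put $a_z=0$ at boundary vertices. At interior vertices, put
$$a_z=\frac{\int_{\omega_z}\psi^2v\,dx}{\int_{\omega_z}\psi^2\,dx},$$
or $a_z=v(z)$ if the denominator vanishes. Define
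$$v_0=\sum_za_z\phi_z\in V_0,\qquad q=\sum_z\mathbf 1_{\omega_z}|v-a_z|.$$
Since $\sum_z\phi_z=1$, we have
$$|v-v_0|+H|\nabla v_0|\lesssim q\quad\text{a.e. in }\Omega. \tag{20}$$
We claim that
$$\|q\|_s\lesssim H\|\nabla v\|_s,\qquad\|\psi q\|_2\lesssim H\|\psi\nabla v\|_2. \tag{21}$$

Each $a_z$ lies between the minimum and the maximum of $v$ on $\omega_z$. The first estimate therefore follows from Morrey's inequality on the triangles of $\omega_z$.

For the second estimate, we may assume $v\in C_c^\infty(\Omega)$ by density. We show that every vertex satisfies
$$\|\psi(v-a_z)\|_{L^2(\omega_z)}\lesssim H\,E(B_{4H}(z)). \tag{22}$$
At an interior vertex, $a_z$ minimizes the left-hand side among all constants. If $\operatorname{dist}(z,\partial\Omega)>2H$, then (22) follows from Lemma 5. Otherwise, $B_{3H}(z)$ contains, up to its endpoints, a boundary edge of length comparable to $H$. The function $\psi v$, extended by zero, belongs to $H^1(\mathbb R^2)$ and vanishes on this edge. Hence
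$$\|\psi(v-a_z)\|_{L^2(\omega_z)}\le\|\psi v\|_{L^2(B_{4H}(z))}\lesssim H\|\nabla(\psi v)\|_{L^2(B_{4H}(z))},$$
which again gives (22). The discs $B_{4H}(z)$ have bounded overlap. Summing the squares of (22) and applying (13), we obtain (21).

Now let $v\in V$, and decompose $v-v_0=\sum_{j=1}^Nv_j$ as in the proof of Theorem 2. By (15) and (20),
$$\sum_{j=0}^N|\nabla v_j|\lesssim|\nabla v|+(H^{-1}+\delta^{-1})\,q.$$
Thus (21) gives (5) with $\kappa=C(1+H/\delta)$, and Lemma 1 applies. □

## 8 Conclusion

For the undiscretized $s$-Laplace equation, the one-level Schwarz method has a rate that is uniform over domains and boundary data exactly when $s=2$ or $s>d$. For $d<s\le4$, the uniform rate extends to all loads of one sign and to linear finite elements. In the plane, for $s>2$ and zero load, the standard coarse space makes the rate scalable, up to the discretization error in the finite element case.

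Three questions are not settled here. The first is whether (6) holds for nonzero loads of one sign when $s>\max\{d,4\}$; our estimate of the curl then contains a negative power of $|Z|$. The second is whether the condition $\zeta_n\ge\varepsilon_h$ can be removed from Theorems 2(c) and 4. The third concerns a fixed smooth domain: the examples of Theorem 3(b) vary the domain, so they do not exclude a rate for $2<s\le d$ that depends on the domain but not on the boundary data.
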